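# Leakage-Free Approximation Guarantee for Cryptographically Private Empirical Risk Minimization with Sublinear Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Secure protocols for empirical risk minimization (ERM) return approximate solutions, and the approximation error can reveal information that the true solution does not. The standard remedy is to solve the problem to cryptographic precision, at a communication cost at least linear in the number $n$ of instances. We determine when this cost is necessary for $L_2$-regularized ERM on vertically partitioned data.

For every analytic convex loss, including those of logistic, Poisson and exponential regression, we give a protocol whose output is exponentially close in distribution to a Gaussian centered at the true solution. It reveals nothing beyond that solution. Its communication is polynomial in $\log n$ and the security parameter, and its number of non-linear function evaluations does not depend on $n$. Conversely, a single breakpoint in a non-degenerate piecewise-analytic loss forces $\Omega(n)$ communication, whatever cryptographic assumptions are made. This covers the hinge loss and the piecewise-linear surrogates used in secure learning. Within this class, leakage-free ERM with sublinear communication is therefore possible exactly for the analytic losses.

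## 1 Introduction

The data needed for a predictive model are often held by organizations that cannot share them. A laboratory may hold the genotypes of a cohort while a hospital holds the diagnoses. Secure multi-party computation (MPC) promises that they can learn the model fitted to their joint data and nothing else.

Non-linear losses are expensive to evaluate under encryption, so MPC protocols usually replace them with step functions, piecewise-linear functions or polynomials [2, 3, 4, 5]. Takada et al. [1] asked how users can trust the resulting approximation when they cannot inspect the data. Their *secure approximation guarantee* (SAG) method places the loss between two piecewise-linear surrogates. It then securely computes an interval containing any given linear score $\eta^\top w^*$ of the true solution $w^*$.

Two difficulties remain. The first is cost, since every training instance passes through a secure non-linear evaluation. The second is leakage. As noted in [1], the interval discloses information about a data-dependent center and radius, which are not determined by $w^*$.

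The obvious remedies conflict. Subsampling removes the dependence on $n$, but the bias and covariance of the subsampled solution carry further information about the data. Added noise hides this information when the error is far smaller than the noise. That argument needs about $\delta^{-2}$ instances to reduce the leakage to $\delta$, which for cryptographic values of $\delta$ means using the whole dataset.

The goal of this paper is to decide when both difficulties can be removed together. We make two contributions.

1. **Analytic losses.** We sample from $\mathcal N(w^*,\sigma^2I)$, up to total variation distance $O(2^{-k})$, using a number of instances that depends on neither $n$ nor the dimension. For logistic regression with regularization parameter $\lambda$ and $\sigma\le1$, this number is $O(k^3/(\lambda\sigma)^2)$. This gives a secure protocol with sublinear communication and guarantee intervals of public width (Theorems 1 and 3).
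2. **Losses with a breakpoint.** Every protocol with constant accuracy and negligible leakage must communicate $\Omega(n)$ bits (Theorem 4). The protocol may be interactive and may choose any output distribution. Without the leakage requirement, $O(\log n)$ bits suffice.

These results reverse the usual ranking of losses. A piecewise-linear surrogate is cheaper than the logistic loss on a single instance, but only the logistic solution can be released privately at sublinear cost.

Our concern differs from that of differential privacy. We regard $w^*$ as information that the parties have agreed to disclose, and require that nothing further be disclosed.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $t_+=\max(t,0)$. The Euclidean norm on $\mathbb R^d$ or $\mathbb C^d$, and the Frobenius norm of a tensor, are written $\|\cdot\|$. The transpose $^\top$ never includes complex conjugation. Primes on $\ell(y,s)$ denote derivatives in $s$.

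## 2 Preliminaries

### 2.1 Problem statement

**Empirical risk minimization.** The training set is $\{(x_i,y_i)\}_{i\in[n]}$, where $x_i\in\mathbb R^d$, $\|x_i\|\le1$, and $y_i$ lies in a finite set $\mathcal Y$. Each $\ell(y,\cdot):\mathbb R\to\mathbb R$ is convex. For $\lambda>0$, the true solution is
$$
w^*=\arg\min_{w\in\mathbb R^d}\ \frac\lambda2\|w\|^2+\frac1n\sum_{i\in[n]}\ell(y_i,x_i^\top w). \tag{1}
$$
Strong convexity gives $\|w^*\|\le R_\lambda:=\lambda^{-1}\max\{|\mu|:\mu\in\partial\ell(y,0),\ y\in\mathcal Y\}$.

**Secure two-party computation.** As in [1], party A holds some of the features of every instance, and party B holds the other features and the labels. The values $n,d,\lambda$ and the loss are public. Communication means the worst-case number of bits exchanged. A protocol has *accuracy* $\varepsilon$ if, for every dataset and every fixed unit vector $\eta$, its output $\tilde w$ satisfies $|\eta^\top(\tilde w-w^*)|\le\varepsilon$ with probability at least $2/3$.

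**Semi-honest model and leakage.** Both parties follow the protocol, and both receive $\tilde w$. Following Feigenbaum et al. [6], we measure privacy against the *exact* answer. A protocol has *leakage at most $\delta$* if each party has a simulator with the following property. On every dataset, the simulator receives only that party's input and $w^*$, and no efficient test distinguishes its output from the party's view, including $\tilde w$, with advantage greater than $\delta$. Simulators are measurable in $w^*$.

### 2.2 Cryptographically secure computation

We use the decisional composite residuosity (DCR) assumption, on which the Paillier cryptosystem rests [7]. With security parameter $k$, it yields two tools in the semi-honest model.

- **Oblivious transfer** [8]. A receiver obtains a chosen entry of a sender's table of $n$ strings of length $b$. The receiver learns nothing about the other entries, and the sender learns nothing about the choice. The communication is $\mathrm{poly}(k,b,\log n)$.
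- **Garbled circuits** [9]. A Boolean circuit $C$ on the parties' inputs can be securely evaluated with communication $|C|\,\mathrm{poly}(k)$.

Secure protocols remain secure under sequential composition [10]. Combining these two tools to obtain sublinear communication is due to Naor and Nissim [11].

### 2.3 Related works

Secure training protocols such as [2, 3, 4, 5] protect the execution of a particular approximate algorithm. They do not guarantee that its output can be simulated from $w^*$.

Private approximation with sublinear communication is known for Hamming distance [6], Euclidean distance [12], and broad classes of sums over coordinates [13, 14]. Ishai et al. [13] also treat private sampling of rows from vertically partitioned data. Madeira and Muthukrishnan [15] obtain private approximations from estimators with negligible bias. The minimizer (1) is an implicit non-linear function of the data, and does not come with such an estimator of small worst-case cost. Multilevel Monte Carlo [16] achieves bias $\delta$ at logarithmic expected cost, but its worst-case cost is polynomial in $1/\delta$. The classical impossibility results for private approximation concern NP-hard functions [17]. To our knowledge, neither side of our characterization was known.

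Several ideas in our proofs come from earlier work.

- Nacu and Peres [18] showed that a coin of bias $f(p)$ can be simulated from coins of bias $p$, with exponentially decaying cost tails, essentially when $f$ is analytic. This is the closest conceptual precedent. There the target law is prescribed and the algorithm only sees samples. Our lower bound allows arbitrary communication and an arbitrary target law.
- Bias reduction by Taylor expansion with independent subsamples is developed by Koltchinskii and Li [19]. We apply it to a Gaussian density, and estimate the high-order derivatives by solving ERM problems with random complex weights.
- Rejection sampling with estimated acceptance probabilities is used by Chen et al. [20] for high-accuracy sampling from $e^{-f}$ with stochastic gradients. That distribution depends on the whole objective $f$, whereas ours must depend only on its minimizer.
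- Approximating the acceptance probability of a protocol by a polynomial is the method of Razborov [21] and Sherstov [22].

## 3 Leakage-free approximation guarantee

The basic idea is to regard the density of $\mathcal N(w^*,\sigma^2I)$ as an analytic function of the data distribution. We expand this function around a pilot sample and estimate each Taylor term from fresh samples.

Call $\ell$ **$(G,\rho)$-regular** if every $\ell'(y,\cdot)$ extends holomorphically to the complex $\rho$-neighborhood of $[-R_\lambda,R_\lambda]$ and satisfies there
$$
|\ell'(y,z)|\le G,\qquad \operatorname{Re}\ell''(y,z)\ge-\lambda/4 .
$$
By compactness, every real-analytic convex loss is regular for some $G$ and $\rho$ depending on $\ell$ and $\lambda$.

For a vector $Q\in\mathbb C^n$ of instance weights, define
$$
\Gamma_Q(w)=\lambda w+\sum_{i\in[n]}Q_i\,\ell'(y_i,x_i^\top w)\,x_i .
$$
When $Q$ is a probability vector, this is the gradient of the weighted ERM objective. For $g\in\mathbb R^d$ and $u\in\mathbb C^d$, define
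$$
e(g,u)=\exp\!\big(g^\top u-u^\top u/2\big).
$$
For real $u$, this is the density of $\mathcal N(u,I)$ relative to $\mathcal N(0,I)$.

**Algorithm 1.** The parameters are $\sigma>0$ and an integer $k\ge1$. Set
$$
r=\min\Big\{\frac\rho4,\frac{\sigma}{\sqrt k}\Big\},\qquad 
\theta=\frac{\lambda r}{136},\qquad 
m=\Big\lceil\frac{64kG^2}{\theta^2}\Big\rceil,\qquad 
c_j=\frac{j^j}{j!\,8^j}.
$$

1. Draw $k+1$ independent batches of $m$ instances, uniformly with replacement. Let $P_0,\dots,P_k$ be their empirical distributions. Let $w_0$ be the ERM solution for $P_0$.
2. Draw $\zeta_1,\dots,\zeta_k$ independently and uniformly from the complex unit circle. For $j\in[k]$, put
$$
Q_j=P_0+\frac8j\sum_{b=1}^j\zeta_b(P_b-P_0).
$$
Compute a zero $w_j$ of $\Gamma_{Q_j}$ by the iteration of Lemma 6, started at $w_0$. If this fails, output $w_0$.
3. Define
$$
\Lambda(g)=1+\sum_{j=1}^kc_j\operatorname{Re}\Big[\bar\zeta_1\cdots\bar\zeta_j\Big(e\Big(g,\frac{w_j-w_0}{\sigma}\Big)-1\Big)\Big],
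$$
and let $\Lambda^\circ(g)$ be its value clipped to $[0,2]$.
4. Make $2k$ independent trials. In each, draw $g\sim\mathcal N(0,I)$ and accept it with probability $\Lambda^\circ(g)/2$. Output $\tilde w=w_0+\sigma g$ for the first accepted $g$, or $w_0$ if none is accepted.

**Theorem 1.** *Let $\ell$ be $(G,\rho)$-regular. On every dataset, Algorithm 1 reads*
$$
N=O\!\left(k+\frac{k^2G^2}{\lambda^2}\Big(\frac{k}{\sigma^2}+\frac1{\rho^2}\Big)\right)
$$
*instances, and the law of $\tilde w$ is within total variation distance $4\cdot2^{-k}$ of $\mathcal N(w^*,\sigma^2I)$. The implied constant is absolute.*

The proof is given in the Appendix. The theorem makes no statistical assumption on the data. Together with the Gaussian tail bound, it gives intervals for linear scores.

**Corollary 2.** *For each fixed $\eta\in\mathbb R^d$, with probability at least $1-6\cdot2^{-k}$,*
$$
\eta^\top\tilde w-\sigma\sqrt{2k}\,\|\eta\|\ \le\ \eta^\top w^*\ \le\ \eta^\top\tilde w+\sigma\sqrt{2k}\,\|\eta\| .
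$$

These intervals can be used as in [1], to classify a test instance or to determine the sign of a coefficient. Their width is public, so any number of them can be computed from $\tilde w$ without further leakage. Unlike the SAG intervals, they have an exponentially small failure probability. Section 5.1 shows that a positive failure probability is unavoidable at sublinear cost.

## 4 Secure implementation and the cost of piecewise-linear functions

### 4.1 Secure computation with analytic losses

The sampled indices must remain hidden, because Theorem 1 averages over them. The parties therefore retrieve secret shares of the sampled instances by oblivious transfer, and run Algorithm 1 on those shares.

**Theorem 3.** *Assume DCR. Fix a real-analytic convex loss and $\lambda>0$. For $0<\sigma\le1$ and security parameter $k$, there is a two-party protocol with the following properties.*

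1. *Its output is within total variation distance $O(2^{-k})$ of a sample from $\mathcal N(w^*,\sigma^2I)$ rounded to $2^{-k}\mathbb Z^d$.*
2. *Its leakage is negligible in $k$ whenever $n$, $d$ and $1/\sigma$ are polynomially bounded in $k$.*
3. *Its communication is $\mathrm{poly}(k,d,1/\sigma,\log n)$. All evaluations of $\ell'$ take place in a circuit whose size does not depend on $n$.*

*For logistic regression, the communication is also polynomial in $1/\lambda$.*

The proof is given in the Appendix. Taking $k$ to be a small power of $n$ gives leakage $n^{-\omega(1)}$ and communication $O(n^\gamma)$ for any fixed $\gamma>0$. Under subexponential hardness of DCR, one can take $k$, and hence the communication, polylogarithmic in $n$.

### 4.2 A linear lower bound for losses with a breakpoint

Call $\ell$ **piecewise analytic** if, for each $y$, the real line is a finite union of closed intervals, on each of which $\ell(y,\cdot)$ agrees with a function analytic in a neighborhood of that interval.

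A **breakpoint** is a pair $(y_0,s_0)$ such that $\ell(y_0,\cdot)$ is not analytic at $s_0$. Let $H_+$ and $H_-$ be the analytic continuations of $\ell'(y_0,\cdot)$ from the right and from the left of $s_0$. Their difference vanishes at $s_0$ to some finite order $q_0\ge0$. The **order** of the breakpoint is $q=\max(1,q_0)$. Thus a jump in $\ell'$ or in $\ell''$ has order one.

Call $\ell$ **non-degenerate** if there are labels $y_+,y_-$ with
$$
\ell'(y_+,0+)<\min\{0,\ \ell'(y_-,0+)\}. \tag{2}
$$
This says that some label pushes the score upward from zero, and does so more strongly than some other label.

**Theorem 4.** *Let $\ell$ be convex, piecewise analytic and non-degenerate, with a breakpoint $(y_0,s_0)$ of order $q$. There are positive constants $\lambda_0,\varepsilon_0,\delta_0,\gamma$ and a positive integer $n_0$, depending only on $\ell$, with the following property.*

*Let $\lambda\le\lambda_0$ and $\delta\le\delta_0$, let $n$ be a multiple of $n_0$, and let $d\ge2$. Every protocol with accuracy $\varepsilon_0/\sqrt\lambda$ and leakage at most $\delta$ communicates at least*
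$$
\gamma\,\min\{n,\ \delta^{-1/(q+1)}\}
$$
*bits. This holds even when A owns all the features. If $s_0\ne0$, it also holds for $d=1$.*

The proof is given in the Appendix. It uses a single distinguishing test, which compares $\tilde w_1$ with a fixed threshold, and it allows computationally unbounded simulators. Cryptographic assumptions therefore cannot circumvent it.

The reason for the bound is as follows. A short protocol responds smoothly to the correlation between A's features and B's labels. The true solution responds non-smoothly when a score crosses the breakpoint. A simulator could conceal this at one location by being insensitive to $w^*$ there. However, rescaling the features moves the crossing throughout an open set of solutions, and an accurate simulator cannot be insensitive everywhere.

Theorems 3 and 4 together give the characterization.

**Corollary 5.** *Assume DCR, and let $\ell$ be convex, piecewise analytic and non-degenerate. The following are equivalent.*

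- *(a) Every $\ell(y,\cdot)$ is analytic on $\mathbb R$.*
- *(b) For all fixed $d$ and $\lambda,\varepsilon,\gamma>0$, there are protocols with accuracy $\varepsilon$, leakage $n^{-\omega(1)}$ and communication $O(n^\gamma)$.*
- *(c) For all fixed $d$ and $\lambda,\varepsilon>0$, there are protocols with accuracy $\varepsilon$, leakage $n^{-\omega(1)}$ and communication $o(n)$.*

## 5 Examples

### 5.1 Logistic regression

Let $\ell(y,s)=\log(1+e^{-ys})$ with $y=\pm1$. Then
$$
\ell'(y,z)=\frac{-y}{1+e^{yz}},\qquad \ell''(y,z)=\frac1{2+2\cosh z}.
$$
For $|\operatorname{Im}z|\le1$, both $e^{yz}$ and $\cosh z$ have positive real part. The loss is therefore $(1,1)$-regular for every $\lambda$. For $\lambda,\sigma\le1$, Theorem 1 uses $O(k^3/(\lambda\sigma)^2)$ instances. This is within a factor $k^3$ of the usual subsampling bound for error $\sigma$ without privacy. Adding a term linear in $s$, as in the parametrization of [1], changes only $G$.

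A guarantee that never fails requires $\Omega(n)$ communication, even without privacy. To see this, let $d=1$ and $x_i=\pm1$. Then
$$
2\lambda w^*+\tanh(w^*/2)=\frac1n\sum_ix_iy_i .
$$
Choose $x$ and $y$ from a family of $2^{\Omega(n)}$ sign vectors with pairwise correlations at most $1/2$. A sufficiently accurate protocol that never errs decides whether $x=y$, and deterministic equality testing on this family needs $\Omega(n)$ bits.

### 5.2 Poisson and exponential regressions

Let the labels lie in a finite subset of $[0,Y]$. The Poisson loss $e^s-ys$ is regular with $\rho=1$ and $G=e^{R_\lambda+1}+Y$. The exponential regression loss $ye^{-s}+s$ is regular with $\rho=1$ and $G=Ye^{R_\lambda+1}+1$. Theorem 3 applies to both, and also to least squares.

### 5.3 Surrogate losses and support vector machines

Each of the following satisfies (2) and has a breakpoint of order one:

- the piecewise-linear logistic surrogates of [1] with at least two pieces, extended linearly beyond their end points;
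- the loss with derivative $\min\{1,(s+1/2)_+\}-y$ for $y\in\{0,1\}$, which corresponds to the activation function of [3];
- the hinge and squared hinge losses;
- the absolute and Huber losses, when the labels include $\pm1$.

For each of them and all sufficiently small $\lambda$, approximating its minimizer with leakage $n^{-2}$ already requires $\Omega(n)$ bits.

## 6 Conclusions

We characterized the non-degenerate piecewise-analytic losses whose ERM solution can be approximated with sublinear communication while revealing nothing beyond that solution. They are exactly the analytic ones. For these losses, the number of secure non-linear evaluations does not depend on the size of the dataset.

The results are asymptotic. We have not optimized the constants or implemented the protocol, and each oblivious transfer still requires local work linear in $n$. For losses with a breakpoint, the optimal dependence on $\delta$ below the linear regime remains open.

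## References

[1] T. Takada, H. Hanada, Y. Yamada, J. Sakuma, I. Takeuchi. Secure approximation guarantee for cryptographically private empirical risk minimization. arXiv:1602.04579, 2016.

[2] Y. Nardi, S. Fienberg, R. Hall. Achieving both valid and secure logistic regression analysis on aggregated data from different private sources. *J. Privacy and Confidentiality*, 2012.

[3] P. Mohassel, Y. Zhang. SecureML: A system for scalable privacy-preserving machine learning. *IEEE S&P*, 2017.

[4] M. De Cock et al. High performance logistic regression for privacy-preserving genome analysis. arXiv:2002.05377, 2020.

[5] Y. Zhou et al. Revisiting ML training under fully homomorphic encryption: Convergence guarantees, differential privacy, and efficient algorithms. arXiv:2605.27782, 2026.

[6] J. Feigenbaum, Y. Ishai, T. Malkin, K. Nissim, M. Strauss, R. Wright. Secure multiparty computation of approximations. *ACM Trans. Algorithms*, 2006.

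[7] P. Paillier. Public-key cryptosystems based on composite degree residuosity classes. *EUROCRYPT*, 1999.

[8] H. Lipmaa. An oblivious transfer protocol with log-squared communication. *ISC*, 2005.

[9] A. Yao. How to generate and exchange secrets. *FOCS*, 1986.

[10] O. Goldreich. *Foundations of Cryptography, Volume 2*. Cambridge University Press, 2004.

[11] M. Naor, K. Nissim. Communication preserving protocols for secure function evaluation. *STOC*, 2001.

[12] P. Indyk, D. Woodruff. Polylogarithmic private approximations and efficient matching. *TCC*, 2006.

[13] Y. Ishai, T. Malkin, M. Strauss, R. Wright. Private multiparty sampling and approximation of vector combinations. *Theoretical Computer Science*, 2009.

[14] D. Woodruff. Near-optimal private approximation protocols via a black box transformation. *STOC*, 2011.

[15] A. Madeira, S. Muthukrishnan. Functionally private approximations of negligibly-biased estimators. *FSTTCS*, 2009.

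[16] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. *NeurIPS*, 2021.

[17] S. Halevi, R. Krauthgamer, E. Kushilevitz, K. Nissim. Private approximation of NP-hard functions. *STOC*, 2001.

[18] Ş. Nacu, Y. Peres. Fast simulation of new coins from old. *Ann. Applied Probability*, 2005.

[19] V. Koltchinskii, M. Li. Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129, 2023.

[20] F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.

[21] A. Razborov. Quantum communication complexity of symmetric predicates. *Izvestiya: Mathematics*, 2003.

[22] A. Sherstov. The pattern matrix method. *SIAM J. Computing*, 2011.

## Appendix

### Proof of Theorem 1 (sampling around $w^*$)

Let $P$ be the uniform distribution on $[n]$, so that $\Gamma_P(w^*)=0$. For $E\in\mathbb C^n$, define
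$$
T_j(E)=\sum_iE_i\frac{\ell^{(j+1)}(y_i,x_i^\top w^*)}{j!}\,x_i^{\otimes(j+1)},\qquad
\|E\|_*^2=\sum_{j\ge0}(\rho/2)^{2j}\|T_j(E)\|^2 .
$$
This Hilbert seminorm is used only in the analysis. By Cauchy's estimate, $|\ell^{(j+1)}(y_i,x_i^\top w^*)|/j!\le G\rho^{-j}$. Every point mass therefore has seminorm at most $2G$.

Put $L=2\lambda+2G/\rho$ and $\mathbb B=\{w\in\mathbb C^d:\|w-w^*\|\le r\}$.

**Lemma 6.** *If $\|Q-P\|_*\le\lambda r/8$, then $\Gamma_Q$ has a unique zero $W(Q)$ in $\mathbb B$, and*
$$
\|W(Q)-w^*\|\le2\|Q-P\|_*/\lambda\le r/4 . \tag{3}
$$
*The map $W$ is holomorphic in a neighborhood of this set of weights. If $Q$ is a probability vector, then $W(Q)$ is the real ERM solution for $Q$. The iteration $w\leftarrow w-\frac{\lambda}{2L^2}\Gamma_Q(w)$, started within $r/4$ of $w^*$, stays within $3r/4$ of $w^*$ and converges to $W(Q)$ with contraction factor $(1-\lambda^2/(4L^2))^{1/2}$.*

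*Proof.* For $\|u\|\le r\le\rho/4$, we have
$$
\Gamma_Q(w^*+u)=\Gamma_P(w^*+u)+\sum_{j\ge0}T_j(Q-P)[u^{\otimes j}].
$$
The Jacobian of the sum has operator norm at most
$$
\|Q-P\|_*\sum_{j\ge1}j(2/\rho)^j(\rho/4)^{j-1}=8\|Q-P\|_*/\rho\le\lambda/4 .
$$
For $v\in\mathbb C^d$, the Jacobian $J$ of $\Gamma_P$ at $w\in\mathbb B$ satisfies
$$
\operatorname{Re}(\bar v^\top Jv)=\lambda\|v\|^2+\sum_iP_i\operatorname{Re}\ell''(y_i,x_i^\top w)\,|x_i^\top v|^2\ge\tfrac34\lambda\|v\|^2 .
$$
Cauchy's estimate also gives $|\ell''(y_i,x_i^\top w)|\le2G/\rho$. Hence, viewing $\mathbb C^d$ as a real inner product space, $\Gamma_Q$ is $\lambda/2$-strongly monotone and $L$-Lipschitz on $\mathbb B$. This gives uniqueness and the stated contraction factor.

The iteration followed by projection onto $\mathbb B$ has a fixed point $w$, which satisfies $\langle\Gamma_Q(w),w-w^*\rangle\le0$. Strong monotonicity then gives
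$$
\tfrac\lambda2\|w-w^*\|\le\|\Gamma_Q(w^*)\|=\|T_0(Q-P)\|\le\|Q-P\|_* .
$$
So $w$ is interior to $\mathbb B$, is a zero of $\Gamma_Q$, and satisfies (3). The unprojected iterates remain within $r/2$ of this zero.

Holomorphy follows from the implicit function theorem. For a probability vector $Q$, the conjugate of a zero is again a zero. The zero is therefore real, and it minimizes the convex objective. ∎

**Step 1: good batches.** Call batch $b$ *good* if $\|P_b-P\|_*\le\theta$. We have
$$
\mathbb E\|P_b-P\|_*^2\le4G^2/m\le\theta^2/16 .
$$
Changing one sampled instance changes $\|P_b-P\|_*$ by at most $4G/m$. By the bounded differences inequality, a batch is bad with probability
$$
p\le\exp\!\big(-m\theta^2/(32G^2)\big)\le4^{-k}.
$$
We condition on all batches being good. This costs at most $(k+1)4^{-k}\le2^{-k}$ in total variation, and the batches remain independent. Let $P'=\mathbb E[P_b\mid\text{good}]$, which is a probability vector. Under the original law,
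$$
(1-p)(P'-P)=-\mathbb E[(P_b-P)\mathbf 1_{\rm bad}].
$$
The Cauchy–Schwarz inequality gives $\|P'-P\|_*\le\theta2^{-k}$. By (3), $\|W(P')-w^*\|\le\sigma2^{-k}$. Hence
$$
d_{\rm TV}\big(\mathcal N(W(P'),\sigma^2I),\ \mathcal N(w^*,\sigma^2I)\big)\le2^{-k}. \tag{4}
$$

Fix a good $P_0$, so that $w_0=W(P_0)$. Consider the weights
$$
P_0+\frac8j\sum_{b\le j}z_b(P_b-P_0)\quad(|z_b|\le1),\qquad P_0+t(P'-P_0)\quad(|t|\le8).
$$
All of them lie within $17\theta=\lambda r/8$ of $P$, so Lemma 6 applies. For such a weight $Q$, put
$$
u(Q)=\frac{W(Q)-w_0}{\sigma},\qquad f_g(Q)=e(g,u(Q)).
$$
By (3), $\|u(Q)\|\le r/(2\sigma)\le1/(2\sqrt k)$.

**Step 2: Gaussian estimates.** Write $u(Q)=a+\mathrm ib$ with $a,b$ real, and let $g\sim\mathcal N(0,I)$. Then
$$
|f_g(Q)|=\exp\!\big(g^\top a-\|a\|^2/2+\|b\|^2/2\big).
$$
The Gaussian moment generating function gives
$$
\mathbb E_gf_g(Q)=1,\qquad \mathbb E_g|f_g(Q)|=e^{\|b\|^2/2}\le2 . \tag{5}
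$$
If $|f_g(Q)|>4$, then $g^\top a>\log4-1/8>1$. Shifting the mean of $g$ to $a$ therefore yields
$$
\mathbb E_g\big[|f_g(Q)|\,\mathbf 1_{|f_g(Q)|>4}\big]\le2\Pr\big[\mathcal N(\|a\|^2,\|a\|^2)>1\big]\le2e^{-9k/8}\le2\cdot2^{-k}. \tag{6}
$$

**Step 3: the mean of $\Lambda$.** Expand
$$
f_g(P_0+t(P'-P_0))=\sum_{j\ge0}\alpha_j(g)t^j,\qquad\alpha_0=1 .
$$
Cauchy's formula on $|t|=8$, together with (5), gives $\mathbb E_g|\alpha_j(g)|\le2\cdot8^{-j}$.

Averaging over the phases extracts the coefficient of $z_1\cdots z_j$:
$$
\mathbb E_\zeta\big[\bar\zeta_1\cdots\bar\zeta_j(f_g(Q_j)-1)\big]=(8/j)^j\,D^jf_g(P_0)[P_1-P_0,\dots,P_j-P_0].
$$
The right side is multilinear in the independent vectors $P_b-P_0$, each of which has mean $P'-P_0$. Its expectation is $(8/j)^jj!\,\alpha_j(g)=\alpha_j(g)/c_j$. Hence, averaging over the phases and $P_1,\dots,P_k$,
$$
\mathbb E\Lambda(g)=\operatorname{Re}\sum_{j=0}^k\alpha_j(g).
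$$
Since $f_g(P')=\sum_{j\ge0}\alpha_j(g)$ is real,
$$
\mathbb E_g\big|\mathbb E\Lambda(g)-f_g(P')\big|\le\tfrac27\,8^{-k}. \tag{7}
$$

**Step 4: clipping and rejection.** Fix the batches and the phases. By (5), $\mathbb E_g\Lambda=1$. Since $j^j/j!\le e^{j-1}$, we have $\sum_jc_j\le1/(8-e)<1/5$. Thus
$$
|\Lambda-\Lambda^\circ|=(|\Lambda-1|-1)_+\le\sum_jc_j\big(|f_g(Q_j)|-4\big)_+ .
$$
By (6), $\mathbb E_g|\Lambda-\Lambda^\circ|\le\frac25\,2^{-k}$.

Put $M=\mathbb E_g\Lambda^\circ$, so that $M\ge4/5$. All $2k$ trials fail with probability at most $(3/5)^{2k}\le2^{-k}$. An accepted proposal has density $\Lambda^\circ/M$ relative to $\mathcal N(0,I)$, and
$$
\mathbb E_g|\Lambda^\circ/M-\Lambda|\le|1-M|+\mathbb E_g|\Lambda^\circ-\Lambda|\le\tfrac45\,2^{-k}.
$$
Now average over the phases and $P_1,\dots,P_k$. By (7), the averaged density is within $2^{-k}$ of $f_g(P')$ in $L^1(\mathcal N(0,I))$. Under the density $f_g(P')$, the vector $w_0+\sigma g$ has law $\mathcal N(W(P'),\sigma^2I)$, which does not depend on $P_0$.

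There are four errors: bad batches, failure of all trials, the density error, and (4). Each is at most $2^{-k}$. Finally, the algorithm reads $(k+1)m$ instances, which is the stated bound. ∎

### Proof of Theorem 3 (protocol for analytic losses)

**A finite circuit.** We implement Algorithm 1 with $b$-bit precision. Rounding the features toward zero preserves $\|x_i\|\le1$. It changes the gradient at $w^*$ by at most $G(1+2R_\lambda/\rho)\sqrt d\,2^{-b}$, and so moves $w^*$ by at most $1/\lambda$ times this amount. For large $b$, the target Gaussian changes by at most $2^{-k}$ in total variation.

We compute $w_0$ by projected gradient descent on $\{\|w\|\le R_\lambda\}$, and each $w_j$ by the iteration of Lemma 6. On good batches these iterations are contractions. After $O((L/\lambda)^2b)$ steps, their errors, including rounding, are $2^{-b}$ times a polynomial in the parameters.

All arguments of $\ell'$ lie within $\rho/4$ of $[-R_\lambda,R_\lambda]$. Truncated Taylor series at finitely many centers evaluate $\ell'$ there with circuits of size $\mathrm{poly}(b)$. For logistic regression, $G=\rho=1$ and $R_\lambda=1/(2\lambda)$, so all sizes are also polynomial in $1/\lambda$.

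Couple the circuit's random numbers with the exact ones. Except with probability $2^{-k}$, all Gaussian proposals have norm at most $\mathrm{poly}(k,d)$. On that event, numerical errors are amplified in $\Lambda$ by at most $2^{\mathrm{poly}(k,d)}/\sigma$. The rounded outputs can differ only if an acceptance variable is close to its threshold, or a proposal is close to a rounding boundary. Taking $b$ polynomial in $k$, $d$ and the logarithms of the other parameters makes these events have total probability $O(2^{-k})$.

The proof of Theorem 1 does not depend on what happens on bad batches. We therefore obtain a circuit that satisfies assertion 1 and whose size does not depend on $n$.

**The protocol.** Index the instances by $\mathbb Z_n$. For each of the $N$ samples, the parties proceed as follows.

1. A and B choose independent uniform indices $i_A,i_B\in\mathbb Z_n$ and fresh uniform masks $M_A,M_B$.
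2. A forms a table whose $j$-th entry is its part of instance $i_A+j$, XORed with $M_A$. B retrieves entry $i_B$ by oblivious transfer.
3. They repeat step 2 with the roles exchanged.

They now hold XOR shares of instance $i_A+i_B$. One garbled circuit reconstructs all the samples and runs the circuit above. Its random bits are the XOR of strings supplied by the two parties. The communication is that of $2N$ transfers and one circuit evaluation, which proves assertion 3.

**Security.** Replace the transfers and the garbled circuit by ideal functionalities. A party then sees its own input and randomness, uniformly masked strings, and $\tilde w$. Its randomness and the masked strings are jointly independent of the sampled indices and of the circuit's random bits. They are therefore independent of $\tilde w$.

The simulator generates these strings uniformly and draws the output from the rounded $\mathcal N(w^*,\sigma^2I)$. By assertion 1, its statistical error is $O(2^{-k})$. The composition theorem [10] gives assertion 2. ∎

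### Proof of Theorem 4 (lower bound for a breakpoint)

We construct datasets for $\lambda=1$ whose features have norm at most a constant $C_0$ depending only on $\ell$. Multiplying the features by $\sqrt\lambda$ gives an equivalent problem with parameter $\lambda$ and solution $w^*/\sqrt\lambda$. The theorem then follows with $\lambda_0=C_0^{-2}$. Unused features are set to zero. All constants below depend only on $\ell$.

**Step 1: the datasets.** If $s_0\ne0$, take $d=1$ and $b_1=s_0$. If $s_0=0$, take $d=2$ and $(b_1,b_2)=(1,-1)$. In both cases $\sum_jb_j=s_0$ and $b_1\neq0$. Put $\mu_0=H_+(s_0)$ and
$$
\bar\ell(p,s)=p\,\ell(y_+,s)+(1-p)\,\ell(y_-,s).
$$
By (2), there are a rational $p_0\in(0,1)$ and a number $\bar s>0$ such that the following hold on $(0,\bar s)$:

- both $\ell(y_\pm,\cdot)$ are analytic, and $\ell'(y_+,s)<\ell'(y_-,s)$;
- the function $\chi(s)=-s\,\bar\ell'(p_0,s)/8$ has positive derivative.

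Write the range of $\chi$ as $(0,\bar\chi)$. Choose a rational $\kappa\in(0,1/8]$ with $\kappa|b_j\mu_0|<\bar\chi/4$ for all $j$. For $\omega\in\mathbb R^d$ with $\omega_j>0$ and $\bar\chi/4<\omega_j^2<\bar\chi/2$, define
$$
\xi_j=\frac{\chi^{-1}(\omega_j^2+\kappa b_j\mu_0)}{\omega_j},\qquad v_j=\frac{b_j}{\omega_j}.
$$
These are bounded smooth functions of $\omega$, and $v^\top\omega=s_0$.

Let $m=n/8$, and choose $n_0$ so that $m$, $p_0m$ and $\kappa n$ are integers. Let $\mathbf e_j$ be the coordinate vectors. The dataset has the following parts.

- There are $m$ blocks of four instances. In each block, B holds two labels $y_+$ and two labels $y_-$. A *selects* one position and gives it the feature vector $\xi_1\mathbf e_1$. The other three feature vectors are zero.
- If $d=2$, there are $m$ instances with feature vector $\xi_2\mathbf e_2$. The first $p_0m$ have label $y_+$ and the rest have label $y_-$.
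- There are $\kappa n$ instances with feature vector $v$ and label $y_0$.
- The remaining instances have zero features and a fixed label.

Write the fraction of selected labels equal to $y_+$ as $p_1=p_0+\operatorname{sign}(b_1)\,t$, and put $p_2=p_0$. The objective depends on the dataset only through $(\omega,t)$, up to an additive constant. Its minimizer $w^*(\omega,t)$ is characterized by
$$
w_j+\tfrac18\xi_j\,\bar\ell'(p_j,\xi_jw_j)+\kappa v_j\mu=0\quad(j\in[d]),\qquad \mu\in\partial\ell(y_0,v^\top w), \tag{8}
$$
as long as each $\xi_jw_j$ lies in $(0,\bar s)$. The same objective defines $w^*(\omega,t)$ for all small real $t$.

**Step 2: the solution is not smooth in $t$.**

**Lemma 7.** *There are an open ball $\Omega$, a constant $t_0>0$, and maps $W_\pm$, smooth in a neighborhood of $\overline\Omega\times[-t_0,t_0]$, such that $w^*=W_+$ for $t\ge0$ and $w^*=W_-$ for $t\le0$. Moreover,*
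$$
W_\pm(\omega,0)=\omega,\qquad W_+(\omega,t)-W_-(\omega,t)=t^qZ(\omega)+O(t^{q+1}), \tag{9}
$$
*where $Z$ is a smooth vector field whose first component does not vanish.*

*Proof.* At $(w,t,\mu)=(\omega,0,\mu_0)$, the $j$-th equation of (8), multiplied by $\omega_j$, reads $\omega_j^2-\chi(\xi_j\omega_j)+\kappa b_j\mu_0=0$. This holds by the choice of $\xi_j$. The derivative of the left side of (8) in $w_j$ is $J_j=1+\xi_j^2\bar\ell''/8\ge1$.

Treating $\mu$ as a free parameter, the equations therefore have a smooth local solution $V(\omega,t,\mu)$. Put $S=v^\top V$. At $(t,\mu)=(0,\mu_0)$ we have $S=s_0$ and
$$
\partial_\mu V_j=-\frac{\kappa v_j}{J_j},\qquad 
S_\mu=-\kappa\sum_j\frac{v_j^2}{J_j}<0,
$$
$$
S_t=\frac{|v_1|\,\xi_1}{8J_1}\big(\ell'(y_-,\xi_1\omega_1)-\ell'(y_+,\xi_1\omega_1)\big)>0 .
$$

Convexity gives $H_\pm'(s_0)\ge0$. So the equation $\mu=H_+(S)$ has a smooth solution $\mu_+(\omega,t)$ with $\mu_+(\omega,0)=\mu_0$. Along this solution, the derivative of $S$ at $t=0$ is
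$$
\dot S_+=\frac{S_t}{1-H_+'S_\mu}>0 .
$$
For small $t>0$ we thus have $S>s_0$, so $W_+=V(\omega,t,\mu_+)$ satisfies (8). For $t<0$ there are two cases.

*Case 1: $H_-(s_0)=\mu_0$.* Define $\mu_-$ by $\mu=H_-(S)$. The same argument shows that $W_-=V(\omega,t,\mu_-)$ satisfies (8) for small $t\le0$. Write
$$
H_+(s)-H_-(s)=\beta(s-s_0)^q+O((s-s_0)^{q+1}),\qquad\beta\ne0 .
$$
The function $\mu\mapsto\mu-H_-(S)$ vanishes at $\mu_-$, and at $\mu_+$ it equals $\beta\dot S_+^qt^q+O(t^{q+1})$. Hence
$$
\mu_+-\mu_-=\frac{\beta\dot S_+^q}{1-H_-'S_\mu}\,t^q+O(t^{q+1}).
$$

*Case 2: $H_-(s_0)<\mu_0$.* Here $q=1$. Define $\mu_-$ by $S=s_0$. Its derivative at $t=0$ is $S_t/|S_\mu|>0$. For small $t\le0$, it therefore lies in $[H_-(s_0),\mu_0]=\partial\ell(y_0,s_0)$, and $W_-=V(\omega,t,\mu_-)$ satisfies (8). At $t=0$,
$$
\partial_t\mu_+=\frac{H_+'S_t}{1+H_+'|S_\mu|}<\frac{S_t}{|S_\mu|}=\partial_t\mu_- .
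$$

In both cases, $\mu_+-\mu_-=a(\omega)t^q+O(t^{q+1})$ with $a(\omega)\ne0$. Thus (9) holds with $Z=a\,\partial_\mu V$, and $Z_1=-a\kappa v_1/J_1\ne0$. Restricting to a small ball makes all the choices uniform. ∎

**Step 3: a short protocol is nearly polynomial in $t$.** Suppose that $p_1m$ is an integer. Let $\mathcal D_{\omega,t}$ be the uniform distribution over the selections and label arrangements that have this value of $p_1$.

Every block has exactly two positions with each label. Hence *B's input has the same distribution under every $\mathcal D_{\omega,t}$*.

The next lemma is a version of the polynomial method of [21, 22]. We include its proof.

**Lemma 8.** *Fix $\omega$, a protocol with communication $c$, and an event determined by B's output. For every integer $D\ge0$, the probability of this event under $\mathcal D_{\omega,t}$ is within $2^{c+1}3^{-D/2}$ of a polynomial in $t$ of degree at most $D$, simultaneously for all admissible $t$.*

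*Proof.* Encode $y_\pm$ as $\pm1$. Choose the positions $\pi_i\in[4]$ and the balanced label vectors $y^{(i)}\in\{\pm1\}^4$ independently and uniformly. The vector of selected labels $z_i=y^{(i)}_{\pi_i}$ is then uniform on $\{\pm1\}^m$. Let $A(z)$ be the probability of the event given $z$. Its Fourier coefficients are
$$
\hat A(I)=\mathbb E\Big[\mathbf 1_{\rm event}\prod_{i\in I}z_i\Big],\qquad I\subseteq[m].
$$

For a single block, consider the operator $(\mathsf Mf)(\pi)=\mathbb E_y[y_\pi f(y)]$ between the two $L^2$ spaces with uniform measure. It annihilates constants, and its values have mean zero. Since $\mathbb E[y_\pi y_{\pi'}]=-1/3$ for $\pi\ne\pi'$, the operator $\mathsf M\mathsf M^*$ acts as $1/3$ on mean-zero functions. So $\|\mathsf M\|=3^{-1/2}$.

Decompose a function on either product space orthogonally as $f=\sum_If_I$, where $f_I$ depends only on the blocks in $I$ and has mean zero in each of them. Let $f$ be the indicator of a set of A's inputs and $f'$ the indicator of a set of B's inputs. Tensorizing the one-block statement gives
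$$
\Big|\mathbb E\Big[ff'\prod_{i\in I}z_i\Big]\Big|\le3^{-|I|/2}\|f_I\|_2\|f'_I\|_2 .
$$
By Cauchy–Schwarz, the sum of these terms over $|I|>D$ is at most $3^{-D/2}$.

Let B announce whether the event occurred. For fixed random coins, the event is then a disjoint union of at most $2^{c+1}$ rectangles. Averaging over the coins gives
$$
\sum_{|I|>D}|\hat A(I)|\le2^{c+1}3^{-D/2}.
$$
Truncate the Fourier expansion at degree $D$, and average over all $z$ with $p_1m$ positive entries. The average of a monomial of degree at most $D$ is a polynomial of degree at most $D$ in $p_1m$, and hence in $t$. ∎

**Step 4: averaging over the location of the breakpoint.** The simulator need not be continuous in $w^*$. We overcome this by integrating over $\omega$.

Follow the flow of $Z$ from a point of $\Omega$ for a short time $T\in(0,1]$. Since $Z_1\ne0$, the first coordinate changes. Let $\nu_0$ be a smooth probability density concentrated near the starting point, and let $\nu_\tau$ be its image under the flow at time $\tau$. If the support of $\nu_0$ is small enough, two properties hold.

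- All $\nu_\tau$ with $0\le\tau\le T$ are supported in one compact subset of $\Omega$.
- A rational threshold on the first coordinate separates the supports of $\nu_0$ and $\nu_T$, and both supports are at distance greater than some $\varepsilon_0>0$ from it.

Put $\varphi=\int_0^T\nu_\tau\,d\tau$. This function is smooth and non-negative, has compact support, and has mass at most one. The continuity equation $\partial_\tau\nu_\tau=-\operatorname{div}(\nu_\tau Z)$ gives
$$
-\operatorname{div}(\varphi Z)=\nu_T-\nu_0 . \tag{10}
$$
As $t\to0$, the maps $W_\pm(\cdot,t)$ tend to the identity in $C^1$. We decrease $t_0$ so that, for $|t|\le t_0$, they are diffeomorphisms of $\Omega$ onto sets containing the supports of $\nu_0$ and $\nu_T$.

**Lemma 9.** *For a measurable $F:\mathbb R^d\to[0,1]$, put*
$$
\Phi(t)=\int F(w^*(\omega,t))\,\varphi(\omega)\,d\omega,\qquad a_F=\int F\,(\nu_T-\nu_0).
$$
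*Then $\Phi(t)-a_Ft_+^q$ is $q$ times continuously differentiable on $[-t_0,t_0]$, and its $q$-th derivative is Lipschitz with a constant independent of $F$.*

*Proof.* Let $\varphi_\pm(\cdot,t)$ be the image of the density $\varphi$ under $W_\pm(\cdot,t)$. These functions are jointly smooth in $(w,t)$ and are supported in a fixed compact set. Hence
$$
\Phi_\pm(t)=\int F(w)\,\varphi_\pm(w,t)\,dw
$$
are smooth, with derivatives bounded independently of $F$. We have $\Phi=\Phi_+$ for $t\ge0$ and $\Phi=\Phi_-$ for $t\le0$.

For a smooth test function $f$, equations (9) and (10) give
$$
\int f\,(\varphi_+-\varphi_-)=t^q\!\int\nabla f^\top Z\,\varphi+O(t^{q+1})=t^q\!\int f\,(\nu_T-\nu_0)+O(t^{q+1}).
$$
So the Taylor coefficients of $\varphi_+-\varphi_-$ at $t=0$ vanish below order $q$, and the coefficient of order $q$ is $\nu_T-\nu_0$. Consequently $\Phi_+(t)-a_Ft^q$ and $\Phi_-(t)$ have the same derivatives at zero up to order $q$. This proves the claim. ∎

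**Step 5: comparison of the protocol and the simulator.** Fix a protocol with communication $c$, accuracy $\varepsilon_0$ and leakage at most $\delta\le1/12$. Let $\mathcal E$ be the event that $\tilde w_1$ lies on the same side of the threshold as the support of $\nu_T$.

Let $F(w)$ be the probability that B's simulator produces $\mathcal E$ when given $w$, averaged over the common distribution of B's input. The leakage bound gives, for all admissible $t$,
$$
\Big|\Pr_{\mathcal D_{\omega,t}}[\mathcal E]-F(w^*(\omega,t))\Big|\le\delta . \tag{11}
$$

We now choose a grid of admissible values of $t$. Let $\Delta$ be the forward difference in an integer variable $j$. For $\alpha\in(0,1)$, put
$$
\epsilon_j(\alpha)=\Delta^{q+1}(j+\alpha)_+^q,\qquad E(\alpha)=\sum_j(-1)^j\epsilon_j(\alpha).
$$
Only the indices $-q-1\le j\le-1$ contribute. The function $E$ is a polynomial in $\alpha$, and its coefficient of $\alpha^q$ is
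$$
\sum_j(-1)^j\Delta^{q+1}\mathbf 1_{j\ge0}=\pm2^q\neq0 .
$$
Fix a rational $\alpha\in(0,1)$ with $E(\alpha)\ne0$, and let $N_\alpha$ be its denominator.

Let $h$ be the smallest positive multiple of $N_\alpha/m$ that is at least $\delta^{1/(q+1)}$. Then
$$
\delta\le h^{q+1},\qquad h=O\big(n^{-1}+\delta^{1/(q+1)}\big). \tag{12}
$$
By choosing $n_0$ large and $\delta_0$ small, we may assume that $h$ is below any required constant. Put
$$
D=2\Big\lfloor\frac{t_0}{2h}\Big\rfloor,\qquad t^{(j)}=(j+\alpha)h .
$$
For $|j|\le D/2+q+1$, we have $|t^{(j)}|\le t_0$, and the corresponding $p_1m$ is an integer. These values of $t$ are therefore admissible.

Every point in the supports of $\nu_0$ and $\nu_T$ equals $w^*(\omega,t^{(0)})$ for some $\omega\in\Omega$. Accuracy and (11) give $F\ge2/3-\delta$ on the support of $\nu_T$, and $F\le1/3+\delta$ on the support of $\nu_0$. Hence
$$
a_F\ge1/6 . \tag{13}
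$$

For a sequence $f$, define
$$
\mathcal L(f)=\sum_{|j|\le D/2}\psi_j\,(\Delta^{q+1}f)(j),\qquad \psi_j=(-1)^j\,2^{-D}\binom{D}{D/2+j}.
$$
This is a multiple of a difference of order $D+q+1$, so it annihilates polynomials of degree at most $D$. It also satisfies $|\mathcal L(f)|\le2^{q+1}\max|f|$.

For each $\omega$, Lemma 8 and (11) show that $j\mapsto F(w^*(\omega,t^{(j)}))$ is within $\delta+2^{c+1}3^{-D/2}$ of such a polynomial. Applying $\mathcal L$ and integrating against $\varphi$ gives
$$
\big|\mathcal L\big(j\mapsto\Phi(t^{(j)})\big)\big|\le2^{q+1}\big(\delta+2^{c+1}3^{-D/2}\big). \tag{14}
$$

On the other hand, Lemma 9 gives
$$
\Delta^{q+1}\Phi(t^{(j)})=a_Fh^q\epsilon_j(\alpha)+O(h^{q+1}),
$$
uniformly in $j$ and $F$. As $D\to\infty$, we have $\psi_0=\Theta(D^{-1/2})$, and $\psi_j/\psi_0\to(-1)^j$ for each fixed $j$. Also $\sum_j|\psi_j|=1$. Using (13) and $E(\alpha)\ne0$, we obtain for small $h$
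$$
\big|\mathcal L\big(j\mapsto\Phi(t^{(j)})\big)\big|\ge\tfrac12a_Fh^q\psi_0|E(\alpha)|-O(h^{q+1})=\Omega(h^{q+1/2}). \tag{15}
$$

Since $\delta\le h^{q+1}$, inequalities (14) and (15) imply $2^{c+1}3^{-D/2}=\Omega(h^{q+1/2})$. Therefore
$$
c\ \ge\ \frac D2\log_23-O\big(\log(1/h)\big)=\Omega(1/h).
$$
By (12), this is $\Omega\big(\min\{n,\delta^{-1/(q+1)}\}\big)$. ∎

**Remark (finite precision).** The theorem is stated for real features, as in [1]. For fixed $\lambda$, it also holds when the features have $b$ bits and the simulator receives $w^*$ rounded to $b'$ bits, provided $b\ge2b'+2(q+1)\log_2n$. Rounding the features above moves the solution by $O(2^{-b/2})$, by strong convexity. At each grid point, the rounded solution therefore changes only on a set of $\omega$ of measure $O(2^{b'-b/2})=O(h^{q+1})$. This adds errors of order $h^{q+1}$ to (13) and (14), which do not affect the conclusion.
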